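# Short Convergence Proofs and Counterexamples for a Smoothing Trust Region Filter Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short convergence proofs for the smoothing trust region filter algorithm of Chen, Du and Zhou, applied to locally Lipschitz least squares problems with uniformly convergent smoothing. If the objective has bounded level sets and the smoothed residuals are gradient consistent, then a subsequence of the smoothed gradients tends to zero. The original assumption of Lipschitz gradients is not needed. The other two convergence assertions in their 2014 manuscript are false as stated, and we give counterexamples and corrected versions. When the smoothing errors are summable, infinitely many filter additions force the objective values to zero. Under bounded level sets, gradient consistency and summability, every accumulation point is Clarke stationary, provided the absolute value of each residual is regular away from its zeros. Neither added assumption can be omitted.

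**Keywords:** smoothing approximation, trust region method, filter technique, Clarke stationarity

**AMS subject classifications:** 90C26, 65K05

## 1 Introduction

Let $r:R^n\to R^m$ be locally Lipschitz continuous. We study the least squares problem

$$\min_{x\in R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2. \tag{1}$$

The smoothing trust region filter (STRF) algorithm of Chen, Du and Zhou [3] replaces $r$ by a differentiable approximation $\tilde r(\cdot,\mu)$, whose componentwise error is at most $\kappa(\mu)$. It takes trust region steps [6, 10] on $\tilde f=\frac12\|\tilde r\|^2$ and also accepts points through the multidimensional filter of Gould, Leyffer and Toint [9]. As in the smoothing methods of [2, 4], the parameter $\mu$ is multiplied by a factor $\sigma<1$ whenever an optimality test is met.

The main results of [3] are its Theorems 2 and 6. We refer throughout to the manuscript of October 8, 2014, and have not compared its statements with the journal version. The two theorems make three assertions. We prove one under weaker assumptions. The other two cannot be proved at their stated strength, because they are false, and we prove them with added assumptions.

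**Vanishing gradients:**

The first assertion of [3, Theorem 6] is that $\liminf_k\|\nabla_x\tilde f(x_k,\mu_k)\|=0$. It assumes bounded level sets of $f$, gradient consistency of each $\tilde r_i$, and Lipschitz continuity of $\nabla_x\tilde f(\cdot,\mu)$. We prove it without the last assumption.

**Vanishing residuals:**

Theorem 2 of [3] asserts that $f(x_k)\to0$ if the filter receives infinitely many values. This holds along the iterates whose values enter the filter, but it can fail for the whole sequence, even when $r(x)=x$ (Example 2). The recurrence in the original proof controls only a fixed number of iterations after each addition. We prove the whole-sequence assertion under the condition

$$\sum_{j=0}^\infty\kappa(\sigma^j\mu_0)<\infty. \tag{S}$$

This holds if $\kappa(\mu)=O(\mu^a)$ for some $a>0$, and hence for every smoothing function used in [3].

**Stationary accumulation points:**

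The second assertion of [3, Theorem 6] is that all accumulation points are Clarke stationary if, in addition, each $r_i$ is regular. Example 1 refutes this with two convex residuals in one variable. We prove the conclusion under (S), with regularity of $r_i$ replaced by

$$|r_i|\text{ is regular at every }x\text{ with }r_i(x)\ne0,\qquad i=1,\dots,m. \tag{R}$$

Nonnegative regular residuals satisfy (R). So do residuals that are continuously differentiable away from their zeros, such as the spherical design residuals in [3]. Examples 1 and 3 show that neither (R) nor (S) can be omitted.

The only earlier analysis of this algorithm that we know is [3], and we simplify it in three places. A monotone subsequence argument handles the filter without any bound on its entries. One monotone quantity, built from $\|\tilde r\|$, replaces the estimates (10)–(15) of [3]. Finally, we prove $\mu_k\to0$ directly, using neither whole-sequence convergence nor the trust region convergence theorem [10, Theorem 4.6].

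The tools are classical. The subsequence argument is a usual proof of Dickson's lemma [7], and it replaces the compactness argument of [3, 9]; see [8] for a related two-dimensional filter lemma. The Cauchy decrease estimate, the lower bound on the radius and the argument about leaving a ball come from trust region theory [6, 10]. Considering the iterations that reduce $\mu$ follows [2, 4]. Our use of (R) is a special case of Clarke's chain rule [5], which we prove in the form needed. For more on gradient consistency and its failure, see [1, 12]. In Examples 2 and 3 we prescribe the iterates and then fit the data to them, as is done for other algorithms in [11, 13]. Example 3 uses Whitney's function [14], and a construction of Whitney's type also appears in [11].

Section 2 contains the algorithm and all the convergence proofs. Section 3 contains the counterexamples. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

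## 2 Convergence of the smoothing trust region filter (STRF) algorithm

Let the index sets $I_1,\dots,I_p$ cover $\{1,\dots,m\}$, and define $\theta(x)\in R^p$ by $\theta_j(x)=\|r_{I_j}(x)\|$. Then $\|r(x)\|\le\|\theta(x)\|\le\sqrt p\,\|r(x)\|$. Fix $\gamma\in(0,1/\sqrt p)$. We say that a vector $u$ *passes* a vector $v$ if

$$u_j<v_j-\gamma\min\{\|u\|,\|v\|\}\quad\text{for some }j. \tag{2}$$

The filter is a list of values of $\theta$, and a point $x$ is *acceptable* if $\theta(x)$ passes every entry. An entry $v$ is deleted when another entry $w$ satisfies

$$w_j\le v_j-\gamma\|v\|\quad\text{for all }j. \tag{3}$$

In that case every vector that passes $w$ also passes $v$. Thus deletions do not affect acceptability, and each new entry passes all earlier entries, including the deleted ones.

**Definition 1.** *A smoothing function of $r$ is a family of continuously differentiable maps $\tilde r(\cdot,\mu):R^n\to R^m$, $\mu>0$, such that $\tilde r(y,\mu)\to r(x)$ as $y\to x$ and $\mu\downarrow0$, for every $x$.*

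As in [3], we assume throughout that

$$|\tilde r_i(x,\mu)-r_i(x)|\le\kappa(\mu)\quad\text{for all }x,\ \mu,\ i, \tag{4}$$

where $\kappa$ is nondecreasing and $\kappa(\mu)\to0$ as $\mu\downarrow0$. In particular, $\|\tilde r(x,\mu)-r(x)\|\le\sqrt m\,\kappa(\mu)$.

Let $J(x,\mu)$ be the Jacobian of $\tilde r(\cdot,\mu)$, and put $\tilde f=\frac12\|\tilde r\|^2$ and $g=\nabla_x\tilde f=J^T\tilde r$. Write $g_k$ and $J_k$ for the values at $(x_k,\mu_k)$. The model at iteration $k$ is

$$q_k(d)=\tilde f(x_k,\mu_k)+g_k^Td+\tfrac12d^TB_kd,\qquad B_k=J_k^TJ_k+\sqrt{\mu_k}\,I.$$

**STRF Algorithm [3]**

**Step 0: Initialization.** Choose $x_0$, $\mu_0>0$, $\beta>0$, $0<\sigma<1$, $0<\Delta_0<\bar\Delta<\infty$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. The filter starts with the entry $\theta(x_0)$.

**Step 1: Trial point.** Let $d_k$ minimize $q_k$ over $\|d\|\le\Delta_k$, and put $x_k^+=x_k+d_k$.

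**Step 2: Ratio.** If $d_k=0$, keep the iterate and the radius and go to Step 5. Otherwise let

$$\rho_k=\frac{\tilde f(x_k,\mu_k)-\tilde f(x_k^+,\mu_k)}{q_k(0)-q_k(d_k)}.$$

**Step 3: Radius.** Take $\Delta_{k+1}=\gamma_1\Delta_k$ if $\rho_k\le\eta_1$. Take $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\bar\Delta\}$ if $\rho_k\ge\eta_2$ and $\|d_k\|=\Delta_k$. Otherwise keep the radius.

**Step 4: Acceptance.** If $\rho_k\ge\eta_1$, take $x_{k+1}=x_k^+$. If $\rho_k<\eta_1$ and $x_k^+$ is acceptable, take $x_{k+1}=x_k^+$, add $\theta(x_{k+1})$ to the filter and apply (3). Otherwise take $x_{k+1}=x_k$.

**Step 5: Smoothing parameter.** Take $\mu_{k+1}=\sigma\mu_k$ if $\min\{f(x_k),\|g_k\|\}\le\beta\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise. Return to Step 1.

Let $A$ be the set of iterations that add a value to the filter, and let $K$ be the set of iterations that reduce $\mu$. If $k\notin A$, then $x_{k+1}=x_k$ or $\rho_k\ge\eta_1$, so

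$$\tilde f(x_{k+1},\mu_k)\le\tilde f(x_k,\mu_k)\qquad(k\notin A). \tag{5}$$

When (S) holds, we also use

$$V_k=\|\tilde r(x_k,\mu_k)\|+2\sqrt m\sum_{j\in K,\ j\ge k}\kappa(\mu_j),$$

whose second term tends to zero. The parameter changes only when $k\in K$, and by (4) this changes $\|\tilde r\|$ by at most $2\sqrt m\,\kappa(\mu_k)$. Hence (5) gives

$$V_{k+1}\le V_k\qquad(k\notin A). \tag{6}$$

We begin with the case of infinitely many filter additions.

**Theorem 2.** *Assume (4), and suppose that $A$ is infinite.*

*(i) $f(x_{k+1})\to0$ as $k\to\infty$ in $A$.*

*(ii) If (S) holds, then $\lim_{k\to\infty}\|\theta(x_k)\|=\lim_{k\to\infty}f(x_k)=0$.*

*Proof.* (i) Otherwise infinitely many added values have norm at least some $\epsilon>0$. Extract from them a subsequence in which each coordinate is monotone. Each term passes its predecessor, so at each step some coordinate drops by more than $\gamma\epsilon$. But each of the $p$ coordinates is nonnegative and monotone, and so has only finitely many such drops. This is a contradiction.

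(ii) By (i) and Step 5, $\mu_k$ cannot be eventually constant, so $\mu_k\to0$. Thus $V_k-\|r(x_k)\|\to0$ by (4). Now $V_{k+1}\to0$ along $A$ by (i), and $V_{k+1}\le V_k$ outside $A$ by (6). Therefore $V_k\to0$, and $r(x_k)\to0$. $\square$

For the general case we need the Cauchy decrease estimate. Given $\epsilon,M>0$, there is $c>0$ such that

$$\|g_k\|\ge\epsilon,\quad\|B_k\|\le M\quad\Longrightarrow\quad q_k(0)-q_k(d_k)\ge c\Delta_k. \tag{7}$$

Indeed, put $t=\min\{1,\epsilon/(M\bar\Delta)\}$. The feasible step $-t\Delta_kg_k/\|g_k\|$ lowers $q_k$ by at least $t\Delta_k\epsilon-\frac12t^2\Delta_k^2M\ge\frac12t\epsilon\Delta_k$.

**Lemma 3.** *If (4) holds and $f$ has bounded level sets, then $K$ is infinite, that is, $\mu_k\to0$.*

*Proof.* Suppose that $K$ is finite. For all large $k$, the parameter has a fixed value $\mu$, and $f(x_k)$ and $\|g_k\|$ both exceed $\beta\mu$. By Theorem 2(i), $A$ is finite, so $\tilde f(x_k,\mu)$ is eventually nonincreasing. By (4), $f(x_k)$ is bounded. Hence $x_k$ and $B_k$ are bounded, and (7) applies for all large $k$.

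Since $g(\cdot,\mu)$ is uniformly continuous on bounded sets, the model error $\tilde f(x_k^+,\mu)-q_k(d_k)$ is $o(\Delta_k)$ as $\Delta_k\to0$, uniformly over these $k$. By (7), $\rho_k>\eta_1$ whenever $\Delta_k$ is below a fixed threshold. Step 3 then gives $\inf_k\Delta_k>0$, which in turn forces $\rho_k>\eta_1$ infinitely often. Each such late iteration lowers $\tilde f(\cdot,\mu)$ by at least $\eta_1c\inf_k\Delta_k$. This contradicts $\tilde f\ge0$. $\square$

We next recall the Clarke subdifferential [5, Chapter 2]. For a locally Lipschitz function $h:R^n\to R$, let

$$h^\circ(x;u)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tu)-h(y)}t,\qquad \partial h(x)=\{v\mid v^Tu\le h^\circ(x;u)\text{ for all }u\}.$$

This agrees with the definition by limits of gradients used in [3]. The norms of the elements of $\partial h(x)$ are bounded by any Lipschitz constant of $h$ near $x$, and $\partial(ah)=a\,\partial h$ for real $a$. A point $x$ is *Clarke stationary* if $0\in\partial h(x)$. Every minimizer is Clarke stationary.

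**Definition 4.** *[2, 5] The function $h$ is regular at $x$ if, for every $u$, the one-sided derivative $h'(x;u)$ exists and equals $h^\circ(x;u)$. A smoothing function $\tilde h$ of $h$ is gradient consistent if, for every $x$, the set $\partial h(x)$ is the convex hull of all limits of sequences $\nabla_x\tilde h(y_\ell,\nu_\ell)$ with $y_\ell\to x$ and $\nu_\ell\downarrow0$.*

Gradient consistency mentions only convergent sequences of gradients, so the following bound requires a proof.

**Lemma 5.** *Assume (4), and let each $\tilde r_i$ be gradient consistent. For every $x$, the matrices $J(y,\mu)$ are uniformly bounded for $y$ near $x$ and small $\mu>0$.*

*Proof.* Otherwise $\|\nabla_x\tilde r_i(y_\ell,\nu_\ell)\|\to\infty$ for some $i$ and some $y_\ell\to x$, $\nu_\ell\downarrow0$. Let $L$ be a Lipschitz constant of $r_i$ on the closed unit ball about $x$, and let $z_\ell$ minimize $\tilde r_i(\cdot,\nu_\ell)+(L+1)\|\cdot-x\|$ on this ball. Comparison with the value at $x$ gives $\|z_\ell-x\|\le2\kappa(\nu_\ell)\to0$.

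For large $\ell$ the minimizer is interior, so $\|\nabla_x\tilde r_i(z_\ell,\nu_\ell)\|\le L+1$. By continuity, the gradient has norm exactly $L+1$ at some point of the segment $[y_\ell,z_\ell]$. These points tend to $x$. A convergent subsequence of their gradients gives an element of $\partial r_i(x)$ of norm $L+1$, which is impossible. $\square$

**Theorem 6.** *Assume that (4) holds, each $\tilde r_i$ is gradient consistent, and $f$ has bounded level sets.*

*(i) $g_k\to0$ as $k\to\infty$ in the infinite set $K$. In particular,*

$$\liminf_{k\to\infty}\|\nabla_x\tilde f(x_k,\mu_k)\|=0.$$

*(ii) If (R) holds, every accumulation point of $\{x_k\}_{k\in K}$ is a Clarke stationary point of $f$.*

*(iii) If (R) and (S) hold, every accumulation point of the whole sequence $\{x_k\}$ is a Clarke stationary point of $f$.*

*In (ii) and (iii), condition (R) may be replaced by gradient consistency of $\tilde f$.*

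*Proof.* (i) By Lemma 3, $K$ is infinite and $\min\{f(x_k),\|g_k\|\}\to0$ along $K$. Suppose that $\|g_k\|\ge\epsilon>0$ along an infinite subset of $K$. Then $f(x_k)\to0$ along this subset, and a further subsequence of $x_k$ converges. On that subsequence $J_k$ is bounded by Lemma 5, and $\tilde r(x_k,\mu_k)\to0$ by (4). Hence $g_k=J_k^T\tilde r(x_k,\mu_k)\to0$, a contradiction.

(ii) By (i), it suffices to show that

$$y_\ell\to x,\quad\nu_\ell\downarrow0,\quad g(y_\ell,\nu_\ell)\to0\quad\Longrightarrow\quad0\in\partial f(x). \tag{8}$$

This is immediate if $\tilde f$ is gradient consistent, so assume (R). Lemma 5 lets us take subsequential limits in $g=J^T\tilde r$. We obtain $\sum_ir_i(x)v_i=0$ with $v_i\in\partial r_i(x)$.

Put $h_i(y)=r_i(x)r_i(y)$. Near $x$ this function equals $|r_i(x)|\,|r_i(y)|$, so it is regular at $x$. Moreover, $f-\sum_ih_i=\frac12\|r(\cdot)-r(x)\|^2-f(x)$ has derivative zero at $x$. Thus, for every $u$,

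$$0=\sum_ir_i(x)v_i^Tu\le\sum_ih_i^\circ(x;u)=\sum_ih_i'(x;u)=f'(x;u)\le f^\circ(x;u).$$

This proves (8).

(iii) Suppose that an accumulation point $x$ is not stationary. Then $f(x)>0$, so $A$ is finite by Theorem 2(ii). By (6), $V_k$ converges, and hence so does $F_k=\tilde f(x_k,\mu_k)$.

By (8) and Lemmas 3 and 5, there are $\delta,\epsilon,M>0$ such that every large $k$ with $\|x_k-x\|\le2\delta$ satisfies

$$\min\{f(x_k),\|g_k\|\}\ge\epsilon>\beta\mu_k,\qquad\|B_k\|\le M.$$

Such a $k$ belongs to neither $K$ nor $A$. Since $x_{k+1}=x_k$ or $\rho_k\ge\eta_1$, estimate (7) gives

$$F_k-F_{k+1}\ge\eta_1c\,\|x_{k+1}-x_k\|. \tag{9}$$

Take an arbitrarily large $k$ with $\|x_k-x\|\le\delta$. Because $K$ is infinite, there is a first $\ell>k$ with $\|x_\ell-x\|>2\delta$. Summing (9) from $k$ to $\ell-1$ gives $F_k-F_\ell\ge\eta_1c\delta$. This contradicts the convergence of $F_k$. $\square$

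## 3 Counterexamples

The three examples below show why assumptions had to be added. The proofs in Section 2 do not depend on them.

**Example 1 Regular residuals and a nonstationary limit**

Let $n=1$, $m=2$ and

$$r_1(x)=\max(0,x)+1,\qquad r_2(x)=\max(0,-x)-1.$$

Both residuals are convex, hence regular, and $f(x)=1+x+\frac12x^2$ has bounded level sets. Put $\tilde r_1(x,\mu)=\psi(x,\mu)+1$ and $\tilde r_2(x,\mu)=\psi(-x,\mu)-1$, where

$$\psi(t,\mu)=\begin{cases}0,&t\le0,\\ t^2/(2\mu),&0\le t\le\mu,\\ t-\mu/2,&t\ge\mu.\end{cases}$$

Conditions (4) and (S) hold with $\kappa(\mu)=\mu/2$. The derivative of $\psi$ increases from $0$ to $1$ on $[0,\mu]$ and is constant on either side, so both smoothings are gradient consistent. The function $\tilde f(\cdot,\mu)$ is continuously differentiable and piecewise polynomial with bounded second derivative, so its gradient is Lipschitz.

All the assumptions of [3, Theorem 6] therefore hold. However, $J(0,\mu)=0$ for every $\mu$. Starting at $x_0=0$, the algorithm has $d_k=0$ and $x_k=0$ for all $k$, whereas $\partial f(0)=\{1\}$. Thus the second assertion of that theorem is false, even under (S). Condition (R) fails because $|r_2(x)|=1-\max(0,-x)$ near $0$.

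**Prescribing the steps**

In the remaining examples, $m=p=1$ and $\beta=1$. Suppose that $x_k=y$ and $\mu_k=\mu$, and that we want the trial point to be $y'=y+d$, where

$$\sqrt\mu<\|d\|\le\Delta_k,\qquad2\mu^{1/4}\|d\|\le r(y),\qquad f(y)>\mu. \tag{10}$$

The equation $\|d\|^2t^2-r(y)t+\sqrt\mu=0$ has positive roots, and the smaller one satisfies $t\|d\|\le\mu^{1/4}$. For either root, prescribe

$$\tilde r(y,\mu)=r(y),\qquad\nabla_x\tilde r(y,\mu)=-td. \tag{11}$$

Then $B_kd=-g_k$, so $d_k=d$. Also $\|g_k\|\ge\sqrt\mu\,\|d\|>\mu$, so this iteration does not reduce $\mu$. The model value is

$$q_k(d)=\tfrac12\big(r(y)-t\|d\|^2\big)^2+\tfrac12\sqrt\mu\,\|d\|^2.$$

Write $\lambda=\tilde r(y',\mu)$. The choice $\lambda=r(y)-t\|d\|^2$ gives $\rho_k\ge1$, and the choice $\lambda=r(y)$ gives $\rho_k=0$.

Fix a smooth function $\chi:R^n\to[0,1]$ that equals $1$ near $0$ and vanishes for $\|x\|\ge\frac12$. A *move* from $y$ to $y'$ uses the smaller root $t$, one of these two values of $\lambda$, and

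$$\begin{aligned}\tilde r(x,\mu)=r(x)&-\chi\Big(\frac{x-y}{\|d\|}\Big)\big(td+\nabla r(y)\big)^T(x-y)\\&+\chi\Big(\frac{x-y'}{\|d\|}\Big)\big(\lambda-r(y')-\nabla r(y')^T(x-y')\big).\end{aligned} \tag{12}$$

Here $r$ will be continuously differentiable. The function (12) satisfies (11), and at $y'$ it has value $\lambda$ and gradient zero. If $y'$ is accepted, the next iteration stays there and reduces $\mu$. Successive moves therefore use different values of $\mu$ and can be prescribed independently. For unused values of $\mu$, put $\tilde r(\cdot,\mu)=r$.

**Example 2 Infinitely many filter additions without convergence of the residual**

Let $n=1$, $r(x)=x$, $x_0=\Delta_0=1$, $\gamma_1=\frac12$ and $\mu_0=\sigma=\frac1{16}$. In round $i=1,2,\dots$, put $h=2^{-i}$ and make moves of length $h$ from $1$ down to $h$ and back to $1$. Choose $\rho_k=0$ for the move that arrives at $h$, and $\rho_k\ge1$ for the others.

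We check inductively that the algorithm follows this path. During round $i$ the radius has been halved at most $i$ times, so $\Delta_k\ge h$. Also $y\ge h$ and $\mu\le16^{-i}=h^4$, so (10) holds. The trial point $h$ is acceptable, because all earlier filter entries are at least $2h$ and $\gamma<1$. It is therefore accepted, and its value is added to the filter. All other moves are accepted because $\rho_k\ge1$.

By (12), $|\tilde r-r|\le3h$ in round $i$. Hence (4) holds with $\kappa(\mu)=\sup_{\nu\le\mu}\sup_x|\tilde r(x,\nu)-r(x)|$. The filter receives a value in every round, but $f(x_k)=\frac12$ at the end of every round. This disproves [3, Theorem 2] and shows that (S) cannot be omitted from Theorem 2(ii).

**Example 3 A continuously differentiable residual and a nonstationary accumulation point**

Whitney [14] constructed a $C^1$ function on $R^2$ that is nonconstant on a compact arc $\Gamma$ on which its gradient vanishes. After an affine change of its values, we obtain such a function $r$ with $r(\Gamma)=[1,3]$. Choose $a,b\in\Gamma$ with $r(a)=1$ and $r(b)=3$, and choose $z\notin\Gamma$. Modify $r$ away from $\Gamma$, keeping it $C^1$, so that

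$$r(z)=2,\qquad\nabla r(z)=\frac{2(z-a)}{\|z-a\|^2},\qquad r(x)=\|x\|\ \text{ for large }\|x\|.$$

Then $r$ is regular, satisfies (R), and has a global Lipschitz constant $L$. The level sets of $f$ are bounded, and $z$ is not stationary.

Take $x_0=a$, $\eta_1=\frac15$, $\Delta_0=\operatorname{diam}(\Gamma\cup\{z\})$ and $\mu_0=\sigma$. Round $i=1,2,\dots$ has two parts.

1. Make moves with $\rho_k\ge1$ from $a$ to $b$, through points of $\Gamma$ at which $r$ equals $1,\,1+\frac1i,\,1+\frac2i,\dots,3$.
2. With one further value of $\mu$, step from $b$ to $z$ and then to $a$. For this, keep $\tilde r=r$ at all three points, use (11) with the smaller root at $b$ and the larger root at $z$, and keep the gradient zero at $a$.

Since $q_k\ge0$, the two ratios in the second part are at least $\frac59$ and $\frac34$. Thus every step is accepted and the radius never shrinks. In round $i$ we have $r(y)\ge1$, $1/(iL)\le\|d\|\le\Delta_0$ and $\mu\le\sigma^i$. So (10) holds in all rounds if $\sigma$ is small enough.

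We next check that $\tilde r(\cdot,\mu)-r$ and its gradient tend uniformly to zero. In the second part, the prescribed gradients tend to $\nabla r(b)=0$ and $\nabla r(z)$, so linear corrections with fixed cutoffs at $b$ and $z$ suffice. In the first part, (12) gives a correction of size $O(\mu^{1/4}+1/i)$, with gradient of size

$$O\Big(\mu^{1/4}+\frac1{i\|d\|}\Big).$$

If $\|d\|\ge i^{-1/2}$, the last fraction is at most $i^{-1/2}$. Otherwise, since it equals $(r(y')-r(y))/\|d\|$, it is at most the maximum of $\|\nabla r\|$ within distance $i^{-1/2}$ of $\Gamma$. Both bounds tend to zero. Hence (4) holds, and both $\tilde r$ and $\tilde f$ are gradient consistent.

Finally, replace each $\tilde r(\cdot,\mu)$ by a $C^\infty$ function within $\mu$ of it in the $C^1$ norm. By mollifying on a compact set and adding small local corrections, we can leave it equal to $\|x\|$ for large $\|x\|$ and preserve its values and gradients at the finitely many points used. The iterates are unchanged, and $\nabla_x\tilde f(\cdot,\mu)$ is now Lipschitz.

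All the assumptions of [3, Theorem 6] hold, and so does (R), yet the nonstationary point $z$ is visited in every round. Thus (S) cannot be omitted from Theorem 6(iii).
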